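# DETERMINISTIC TRACKING OF PARETO SETS: A CURSE OF DIMENSIONALITY AND ITS STRONGLY CONVEX COUNTERPART

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The dynamic regret bound of Online Joint Gradient Descent depends on a path of efficient solutions that is determined by the learner's own decisions. In this paper, we ask what is achievable in terms of the shortest path through the Pareto sets. We consider deterministic full-information learners and $p\ge2$ Lipschitz convex objectives on the unit ball of $\mathbb R^n$, $n\ge2$. Even if one point is efficient in all $T$ rounds, we prove that the minimax regret is at least $T^{1-1/\alpha-o(1)}$, for an explicit $\alpha\ge(1-2^{-p})n-1$. Exhaustive search attains $O(T^{1-1/n})$, and $\alpha$ approaches $n$ exponentially fast in $\min\{n,p\}$ once $p$ exceeds $\log_2 n$. Moreover, for strongly convex objectives, $n\ge p$ and path length at most $P\le T$, we determine the minimax regret to be $\Theta(T^{1-1/(p-1)}+T^{1-1/p}P^{1/p})$, with constants independent of $n$.

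## 1 INTRODUCTION

In Online Convex Optimization (OCO), a learner who follows a moving optimum pays according to how far the optimum moves. Online gradient descent has regret $O(\sqrt{T(1+P)})$ against comparators of path length $P$, in any dimension (Zinkevich, 2003; Zhang et al., 2018).

Recently, Anonymous (2026) extended this theory to Online Multi-objective Convex Optimization (OMCO). At round $t$ the learner chooses $x_t\in X$ and then receives convex objectives $F_t=(F_t^1,\dots,F_t^p)$. The dynamic regret is

$$R_T^D=\sum_{t=1}^T\max_{y\in X}\min_{i\in[p]}\big(F_t^i(x_t)-F_t^i(y)\big).\tag{1}$$

Their Theorem 7 bounds (1) by $O(\sqrt{T(1+L_*)})$, where $L_*$ is the path length of the maximizers $y_t^*$ in (1).

For one objective with a unique minimizer, $L_*$ is a property of the losses. However, for several objectives, $y_t^*$ is a weakly efficient point that depends on $x_t$. Thus $L_*$ can be large even when one decision is efficient at every round. The intrinsic quantity is the length $P_T\le L_*$ of the shortest path through the weakly efficient sets. This leads to a question: *Can $L_*$ be replaced by $P_T$, and if not, what is the best possible bound?*

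In this paper, we show that it cannot for deterministic learners, and we bound the best rate from both sides. Write

$$\Psi_d(T,P)=T^{1-1/d}+T^{d/(d+1)}P^{1/(d+1)}.$$

All results concern deterministic learners, 1-Lipschitz objectives on the unit ball, and $P_T\le P\le T$. Our contributions are as follows.

- **Convex objectives.** For $n,p\ge2$, the minimax regret lies between $T^{-o(1)}\Psi_\alpha$ and $O(\Psi_n)$, where
$$\alpha=n-\min\big\{(n-q+1)2^{1-q},\ 1+(n-q)2^{-q}\big\},\qquad q=\min\{n,p\}.\tag{2}$$
Two objectives already give $\alpha\ge(3n-2)/4$, and $p\ge n$ gives $\alpha=n-2^{1-n}$. The two exponents are close, but we do not prove that either is exact.
- **Strongly convex objectives.** For $n\ge p\ge2$ and modulus $1/4$, the minimax regret is $\Theta(\Psi_{p-1})$, with constants depending only on $p$.
- **One algorithm for both cases.** Both upper bounds are attained by a restarted search that plays any point not yet ruled out, with a specific choice of point for two strongly convex objectives.

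## 2 RELATED WORKS

**Online multi-objective optimization.** The summand of (1) is the Pareto suboptimality gap of Turgay et al. (2018), which Jiang et al. (2023) brought to OMCO. Shafiei & Marecek (2022) gave upper bounds for slowly varying objectives. Guan & Xu (2026) proved lower bounds for Pareto regret in bandits, where the difficulty is limited feedback. With one strongly convex objective, playing the previous minimizer gives regret at most $2+P_T$; see Mokhtari et al. (2016) for gradient methods. In this paper the learner sees every objective in full, and the difficulty comes from the shape of the Pareto sets.

**Points with private lines.** The minimal distance problem asks for many planar points, each on a line that stays $\epsilon$-far from the other points. Cohen et al. (2024) proved that there are at most $\epsilon^{-3/2-o(1)}$ such points. Pohoata (2026), building on Hunter et al. (2026), matched this bound using traces and norms in totally real number fields. We borrow that idea and combine it with the sphere argument of Behrend (1946). Our setting needs several equations per point, and it also needs an answer to decisions that lie outside the configuration. For the latter, we use a Venetian blind construction in the tradition of Davies (1952), Falconer (1986) and Csörnyei (2001), written with digits as in Sawyer (1987). We prove the versions we need.

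## 3 DYNAMIC MULTI-OBJECTIVE REGRET

Throughout, $X$ is the closed unit ball of $\mathbb R^n$, $\|\cdot\|$ is the Euclidean norm, and $\Lambda$ is the probability simplex in $\mathbb R^p$. Superscripts denote components. Objectives are convex and 1-Lipschitz on $X$. The letters $c,C$ denote positive constants that may change between lines and never depend on $T$, $P$ or a scale parameter.

We fix unit vectors $v_1,\dots,v_p\in\mathbb R^{p-1}$ forming a regular simplex centered at the origin. Its inradius is $1/(p-1)$.

For a vector of objectives $F$, let
$$g_F(x)=\max_{y\in X}\min_i\big(F^i(x)-F^i(y)\big).$$
This function is 1-Lipschitz, takes values in $[0,2]$, and vanishes exactly on the weakly efficient set $E(F)$. A point is in $E(F)$ if and only if it minimizes $\lambda^TF$ on $X$ for some $\lambda\in\Lambda$. If all entries of $\lambda$ are positive, the point is efficient (Ehrgott, 2005).

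**Definition 1.** *Let $P_T=\min\{\sum_{t=2}^T\|z_t-z_{t-1}\|: z_t\in E(F_t)\}$. The minimax regret $\mathcal R(T,P)$ is the infimum, over deterministic learners, of the supremum of (1) over sequences with $P_T\le P$. The learner knows $T$ and $P$, and observes all of $F_t$ after playing $x_t$. We write $\mathcal R^{sc}(T,P)$ when all objectives are $1/4$-strongly convex.*

**Definition 2.** *A finite set $S\subset X$ is a $(\gamma,\delta)$-trap for a class of objectives if for every $x\in X$ the class contains an $F$ such that:*

1. *$g_F(x)\ge\gamma$;*
2. *all points of $S$ are efficient for $F$, with at most one exception, and the exception is within distance $\delta$ of an efficient point.*

**Lemma 1.** *Let $d\ge1$ and $\xi\ge0$. Suppose that for all small $\epsilon$ a class has a $(c\epsilon^{1+\xi},C\epsilon)$-trap with at least $c\epsilon^{-d}$ points. Then its minimax regret is at least $c'T^{-\xi}\Psi_d(T,P)$ for $0\le P\le T$.*

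*Proof.* Answer each $x_t$ with the objectives from Definition 2, so that the regret is at least $cT\epsilon^{1+\xi}$. Some $z\in S$ is the exception in at most $\lfloor T/|S|\rfloor$ rounds. Staying at $z$, and stepping aside in those rounds, gives $P_T\le2C\epsilon\lfloor T/|S|\rfloor$.

Take $\epsilon=c_0\max\{T^{-1/d},(P/T)^{1/(d+1)}\}$ with $c_0$ small. If the first term is the maximum, then $|S|>T$ and $P_T=0$. Otherwise $P_T\le(2C/c)T\epsilon^{d+1}\le P$. Finally, $T\epsilon\ge c_0\Psi_d/2$ and $\epsilon\ge c_0/T$. $\square$

## 4 LOWER BOUNDS

In this section, we first turn affine tests into objectives, and then construct traps for the two classes.

### 4.1 OBJECTIVES FROM AFFINE TESTS

**Lemma 2.** *Let $\ell:\mathbb R^n\to\mathbb R^k$ be affine and 1-Lipschitz, with linear part $L$ and $k\le p-1$. Let $h:\mathbb R^n\to\mathbb R$ be convex and 1-Lipschitz. Suppose $x,y\in X$ satisfy $\ell(x)=\ell(y)=0$, $h(x)\ge\gamma>0$ and $h(y)\le0$. Put $W=\{z\in X:\|\ell(z)\|\ge h(z)\}$.*

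*(a) There is a $C^\infty$ convex 1-Lipschitz $\phi$ with $\phi(x)-\phi(y)\ge\gamma/2$ such that, at each $z\in W$, $\nabla\phi(z)=L^Tw$ for some $\|w\|\le1$.*

*(b) There are $C^\infty$ objectives $F$ with $g_F(x)\ge\gamma/(8p)$ for which every point of $W$ is efficient.*

*Proof.* (a) Let $\tau=\gamma/8$. Let $\phi$ be the convolution of $\max\{\|\ell\|,h-3\tau\}$ with a smooth radial probability density supported in the ball of radius $\tau$. Jensen's inequality gives $\phi(x)\ge\gamma-3\tau$, and the Lipschitz property gives $\phi(y)\le\tau$. Within distance $3\tau/2$ of $z\in W$, the maximum equals $\|\ell\|$. Hence $\nabla\phi(z)$ is an average of vectors $L^Tw$ with $\|w\|\le1$.

(b) Pad $\ell$ with zeros so that $k=p-1$, and set
$$F^i=\tfrac12v_i^T\ell+\tfrac1{4p}\phi.$$
Then $F^i(x)-F^i(y)\ge\gamma/(8p)$ for every $i$. For $z\in W$, the vector $-w/(2p)$ is interior to the simplex, so it equals $\sum_i\lambda^iv_i$ with positive weights $\lambda\in\Lambda$. For these weights, $\nabla(\lambda^TF)(z)=0$. $\square$

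**Lemma 3.** *Let $\|x\|\le1/2$ and $0<\mu\le1$. Let $\ell$ be affine and 1-Lipschitz, with fewer than $\min\{n,p\}$ components and $\ell(x)=0$. There are $C^\infty$ objectives $F$ with $g_F(x)\ge\mu/(32p)$ for which every $z\in X$ with $\|\ell(z)\|\ge\mu$ is efficient.*

*Proof.* Choose $y$ with $\ell(y)=0$ and $\|y-x\|=1/2$. Apply Lemma 2(b) with $h(z)=\mu\|z-y\|/2$, which is at most $\mu$ on $X$. $\square$

### 4.2 CONVEX OBJECTIVES

The trap is built from two geometric lemmas, whose proofs are in Appendices A and B. The first gives a large Cartesian product in which each point has its own test.

**Lemma 4.** *Fix $m,k\ge1$ with $m+k\le n$, and $b\in\{k,k+1\}$. Put $\beta=k+m(1-2^{-b})$. For arbitrarily large integers $D$, there is $c>0$ such that the following holds whenever $Q=M^{2^b}$ and $M$ is a large integer.*

*Let $\mu=cQ^{-D-1}$. There are sets $A,B\subset[-\frac1{10n},\frac1{10n}]$ with $|A^m\times B^k|\ge cQ^{\beta D-3n^2}$. Each point $z=(a,r)$ of this product has a 1-Lipschitz affine map $\ell_z:\mathbb R^{m+k}\to\mathbb R^k$, vanishing at $z$, such that:*

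1. *every other point $z'=(a',r')$ of the product has $\|\ell_z(z')\|\ge\mu$, or else $b=k+1$ and $\|a'-a\|^2\ge\mu$;*
2. *the coefficient of $r^1$ in the first component of $\ell_z$ is $1/(nQ)$.*

The second lemma lets the adversary answer decisions off a paraboloid, including those in the convex hull of the trap.

**Lemma 5.** *For $m\ge1$ and $\xi>0$, there is $c>0$ with the following property. For every $0<\rho\le1/2$, every finite subset $U$ of the unit ball of $\mathbb R^m$ has a subset $U^*$ with $|U^*|\ge\rho^\xi|U|$ as follows. Whenever $\|a_0\|\le1$ and $\rho\le|s_0-\|a_0\|^2|\le1$, some 1-Lipschitz affine function on $\mathbb R^{m+1}$ vanishes at $(a_0,s_0)$ and has absolute value at least $c\rho$ at $(a,\|a\|^2)$ for every $a\in U^*$.*

**Theorem 1.** *Let $n,p\ge2$, and let $\alpha$ be given by (2). For every $\eta>0$ there is $c=c(n,p,\eta)>0$ such that, for all $T\ge1$ and $0\le P\le T$,*
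$$\mathcal R(T,P)\ge c\,T^{-\eta}\,\Psi_\alpha(T,P).$$
*The bound holds with $C^\infty$ objectives and a path of efficient points.*

*Proof.* Put $k=q-1$ and $\rho=\mu/(10n)$, with $\mu$ from Lemma 4. We give one construction for each term of the minimum in (2).

In both, $S$ lies in the ball of radius $1/4$. A decision with $\|x\|>1/2$ is therefore answered by Lemma 2(b), with $\ell=0$, $h(z)=\|z\|-1/4$ and $y=0$. Assume from now on that $\|x\|\le1/2$.

**Construction I.** Take $m=n-k$, $b=k$ and $S=A^m\times B^k$. Then $\beta=n-(n-q+1)2^{1-q}$.

*Case 1: some coordinate $x^i$ is at distance at least $\rho$ from its factor $A$ or $B$.* Apply Lemma 3 to $\ell(z)=z^i-x^i$, with margin $\rho$. All of $S$ is efficient.

*Case 2: otherwise.* Then $x$ is within $\mu/10$ of some $z\in S$. The map $\ell=\ell_z-\ell_z(x)$ has norm at least $0.9\mu$ on $S\setminus\{z\}$. The same holds at the point of $X$ obtained by increasing the coordinate $r^1$ of $z$ by $nQ\mu$. Apply Lemma 3 with margin $\mu/2$.

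**Construction II.** If $q=n$, the first term in (2) is the smaller, so assume $q<n$. Take $m=n-q$ and $b=q$. Then $\beta=n-1-(n-q)2^{-q}$. Apply Lemma 5 to $U=A^m$ with $\xi=1/(D+1)$, and let
$$S=\{(a,r,\|a\|^2):a\in U^*,\ r\in B^k\}.$$
Write $x=(a_0,r_0,s_0)$.

*Case 1: some coordinate of $(a_0,r_0)$ is at distance at least $\rho$ from its factor.* Proceed as in Construction I.

*Case 2: $|s_0-\|a_0\|^2|\ge\rho$.* Apply Lemma 3 to the function from Lemma 5. All of $S$ is efficient.

*Case 3: neither holds.* Then $(a_0,r_0)$ is within $\mu/10$ of some $z=(a,r)\in A^m\times B^k$. Define
$$\ell(a',r',s')=\ell_z(a',r')-\ell_z(a_0,r_0),\qquad h(a',r',s')=\tfrac12\Big(\tfrac\mu2-s'+2a_0^Ta'-\|a_0\|^2\Big).$$
Both maps are 1-Lipschitz. Let $y=(a_0,r_0,s_0+\mu)$. Since $|s_0-\|a_0\|^2|<\mu/10$, we have $h(x)\ge\mu/5$ and $h(y)\le0$. Thus Lemma 2(b) applies.

On the paraboloid $s'=\|a'\|^2$,
$$h=\tfrac12\big(\tfrac\mu2-\|a'-a_0\|^2\big)\le\tfrac\mu4 .$$
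Consider a point of $S$ with $(a',r')\ne z$. By Lemma 4, either $\|\ell\|\ge0.9\mu\ge h$ there, or $\|a'-a_0\|\ge0.9\sqrt\mu$ and hence $h\le0$. In both cases the point is efficient. The only possible exception is $(a,r,\|a\|^2)$, and increasing its coordinate $r^1$ by $nQ\mu$ gives an efficient point.

**The exponents.** Both constructions give a $(cQ^{-D-1},CQ^{-D})$-trap with
$$|S|\ge cQ^{\beta D-3n^2-1}\ge cQ^{\beta(D-4n^2)}.$$
Choose $D>4n^2$ with $(D+1)/(D-4n^2)\le1+\eta$. Given a small $\epsilon$, choose $M$ so that $Q^{-(D-4n^2)}$ is within a constant factor of $\epsilon$. Lemma 1 now applies with $d=\beta$ and $\xi=\eta$. The larger of the two values of $\beta$ is $\alpha$. $\square$

**Remark 1.** *Since $\alpha\ge3/2$, taking $P=\sqrt T$ rules out a deterministic bound $O(\sqrt{T(1+P)})$ for all $n,p\ge2$. If $n\ge4$, or if $n=3$ and $p\ge3$, then $\alpha>2$, and the bound fails already at $P=0$. The table compares the exponents of $T$ at $P=0$.*

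| $(n,p)$ | $(3,3)$ | $(10,2)$ | $(10,5)$ | $(100,2)$ | $(100,10)$ |
|---|---|---|---|---|---|
| Lower bound (Theorem 1) | 0.636 | 0.857 | 0.896 | 0.9866 | 0.98998 |
| Upper bound (Theorem 3) | 0.667 | 0.900 | 0.900 | 0.9900 | 0.99000 |

### 4.3 STRONGLY CONVEX OBJECTIVES

**Theorem 2.** *Let $n\ge p\ge2$. There is $c_p>0$, depending only on $p$, such that $\mathcal R^{sc}(T,P)\ge c_p\Psi_{p-1}(T,P)$ for all $T\ge1$ and $0\le P\le T$. The bound holds with $C^\infty$ objectives and a path of efficient points.*

*Proof.* Let $d=p-1$, $\kappa=1/(32d)$ and $\epsilon\le2\kappa$. Write points as $(a,r)\in\mathbb R^d\times\mathbb R^{n-d}$. We use
$$S=\{(a,0):a\in\epsilon\mathbb Z^d,\ \|a\|\le\tfrac1{4d}\},\qquad F^i(z)=\tfrac18\|z-(v_i/2,0)\|^2+\kappa\phi(z),$$
where $\phi$ is convex and 1-Lipschitz. These objectives are $1/4$-strongly convex and 1-Lipschitz on $X$.

Suppose $(a,0)\in S$ and $\nabla\phi(a,0)=(w,0)$ with $\|w\|\le1$. Then $\|2a+8\kappa w\|<1/d$, so $2a+8\kappa w=\sum_i\lambda^iv_i$ with positive weights $\lambda\in\Lambda$. The gradient of $\lambda^TF$ vanishes at $(a,0)$, which is therefore efficient.

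Let the decision be $x=(a_0,r_0)$. In Cases 2 and 3, $\phi$ comes from Lemma 2(a) with $\ell(a,r)=a-a_0$ and $\gamma=\epsilon/4$.

*Case 1: $\|x\|>3/4$.* Take $\phi=0$. Projecting $x$ onto the ball of radius $1/2$ lowers every objective by at least $1/128$. All of $S$ is efficient.

*Case 2: $\|x\|\le3/4$ and $\|r_0\|\ge\epsilon/4$.* Take $h=\|r\|$ and $y=(a_0,0)$. Then $g_F(x)\ge\kappa\epsilon/8$, and all of $S$ is efficient.

*Case 3: $\|x\|\le3/4$ and $\|r_0\|<\epsilon/4$.* Take $h=\epsilon/2-r^1$ and $y=(a_0,(\epsilon/2,0,\dots,0))$. Then
$$g_F(x)\ge\kappa\epsilon/8-\epsilon^2/32\ge\kappa\epsilon/16.$$
Every point of $S$ with $\|a-a_0\|\ge\epsilon/2$ is efficient. At most one point fails this condition, and it has a neighbor in $S$ at distance $\epsilon$.

Thus $S$ is a $(\kappa\epsilon/16,\epsilon)$-trap with at least $c_p\epsilon^{-d}$ points, and Lemma 1 applies with $\xi=0$. $\square$

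**Remark 2.** *Both lower bounds also hold for randomized learners when the adversary sees $x_t$ before choosing $F_t$. They do not extend to randomized learners facing an oblivious adversary. In that model, exponential weights (Freund & Schapire, 1997) on a $1/T$-net of $X$ have expected regret $O(n\log(2T))$ when $P_T=0$.*

## 5 RESTARTED SEARCH ALGORITHM

### 5.1 ALGORITHM DEVELOPMENT

The learner keeps the set of points that have been almost efficient since the last restart, as in mistake-bound learning (Littlestone, 1988). We make no claim of computational efficiency.

---

**Algorithm 1** Restarted Search

**Require:** tolerance $\epsilon>0$.
1. Play $x_1=0$, observe $F_1$, and set $V=E(F_1)$.
2. For $t=2,\dots,T$:
   - play a point $x_t\in V$ and observe $F_t$;
   - replace $V$ by $\{x\in V:g_{F_t}(x)\le\epsilon\}$;
   - if $V$ is empty, restart with $V=E(F_t)$.

---

For strongly convex objectives, the set to be searched has dimension at most $p-1$. The next lemma shows this using the parametrization of Minty (1962).

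**Lemma 6.** *If the objectives are $1/4$-strongly convex, then $E(F)$ is the image, under a 1-Lipschitz map, of a compact set $\Theta$ of diameter at most $C_p$ in a $(p-1)$-dimensional Euclidean space.*

*Proof.* Let $\Pi$ be the orthogonal projection of $\mathbb R^p$ onto the vectors with coordinate sum zero. Let $\Theta$ consist of all $\theta=\lambda-\Pi(F(x)-F(0))$ such that $\lambda\in\Lambda$ and $x$ minimizes $\lambda^TF$ on $X$. This set is compact, lies in the hyperplane of coordinate sum one, and has norm at most $1+\sqrt p$.

For two such pairs $(\lambda,x)$ and $(\lambda',x')$, strong convexity gives
$$\|x-x'\|^2\le4(\lambda-\lambda')^T\Pi\big(F(x')-F(x)\big)\le\|\theta-\theta'\|^2,$$
where the last step uses $4u^Tw\le\|u+w\|^2$. Hence $\theta\mapsto x$ is well defined and 1-Lipschitz. $\square$

For two strongly convex objectives, $\Theta$ lies in a line. In this case, the algorithm plays the image of the leftmost parameter that maps into $V$, using the parametrization from the last restart. Otherwise, any deterministic rule for choosing $x_t\in V$ will do.

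### 5.2 PERFORMANCE ANALYSIS

**Theorem 3.** *Let $n,p\ge2$ and $P_T\le P\le T$. Put $d=n$ for convex objectives, and $d=p-1$ for $1/4$-strongly convex objectives. With $\epsilon=\max\{T^{-1/d},(P/T)^{1/(d+1)}\}$, Algorithm 1 satisfies*
$$R_T^D\le C_d\,\Psi_d(T,P).$$
*In particular, $\mathcal R^{sc}(T,P)=\Theta(\Psi_{p-1}(T,P))$ for $n\ge p$, with constants depending only on $p$.*

*Proof.* Write $g_t=g_{F_t}$, and let $(z_t)$ attain $P_T$. An epoch starts after $V$ is set to $E(F_s)$, and it ends when $V$ becomes empty or the game stops.

If $V$ becomes empty, then $z_s$ was removed at some round $t$ of the epoch. At that round, $\|z_t-z_s\|\ge g_t(z_s)>\epsilon$. There are therefore at most $1+P/\epsilon$ epochs.

For rounds $t<t'$ of one epoch, we have $g_t(x_{t'})\le\epsilon$, and so
$$g_t(x_t)\le\epsilon+\|x_t-x_{t'}\|.\tag{3}$$
Thus the decisions of the epoch with $g_t(x_t)>\epsilon+\tau$ form a $\tau$-separated subset of $E(F_s)$. For $\tau\le2$ there are at most $C_d\tau^{-d}$ of them, by a volume bound in $X$ or in $\Theta$. If $d>1$, integrating over $\tau\in[\epsilon,2]$ gives
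$$\sum_{t\text{ in the epoch}}\big(g_t(x_t)-2\epsilon\big)_+\le C_d\,\epsilon^{1-d}.$$
If $d=1$, the chosen parameter moves monotonically during the epoch, so $\sum\|x_t-x_{t+1}\|\le C$ within it. The same estimate then follows from (3).

Summing over epochs,
$$R_T^D\le2+2\epsilon T+C_d(1+P/\epsilon)\epsilon^{1-d}.$$
By the choice of $\epsilon$, each term is $O(\epsilon T)$, and $\epsilon T\le\Psi_d$. The last claim follows from Theorem 2. $\square$

## 6 CONCLUSIONS

In this paper, we showed that the single-objective path-length bound does not carry over to deterministic tracking of Pareto sets. For convex objectives, the exponent of exhaustive search is nearly optimal once there are somewhat more than $\log_2 n$ objectives. For strongly convex objectives and $n\ge p$, the minimax rate is determined up to constants, with $p-1$ taking the place of the dimension. Closing the gap between $\alpha$ and $n$ in the convex case remains open.

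## REFERENCES

Anonymous. Online multi-objective convex optimization: A unified framework and joint gradient descent. Submission to ICLR, 2026.

F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.

A. Cohen, C. Pohoata, and D. Zakharov. Lower bounds for incidences. arXiv:2409.07658, 2024.

M. Csörnyei. How to make Davies' theorem visible. *Bull. London Math. Soc.*, 2001.

R. O. Davies. On accessibility of plane sets and differentiation of functions of two real variables. *Proc. Cambridge Philos. Soc.*, 1952.

M. Ehrgott. *Multicriteria Optimization*. Springer, 2005.

K. J. Falconer. Sets with prescribed projections and Nikodym sets. *Proc. London Math. Soc.*, 1986.

Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.

C. Guan and M. Xu. The role of coordinates in Pareto regret for adversarial multi-objective bandits. arXiv:2609.23092, 2026.

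Z. Hunter, C. Pohoata, J. Verstraëte, and S. Zhang. Large point-line matchings and small Nikodym sets. arXiv:2601.19879, 2026.

J. Jiang et al. Multi-objective online learning. *ICLR*, 2023.

N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.

A. Mokhtari, S. Shahrampour, A. Jadbabaie, and A. Ribeiro. Online optimization in dynamic environments: Improved regret rates for strongly convex problems. *CDC*, 2016.

C. Pohoata. The sharp exponent for the minimal distance problem. arXiv:2607.20422, 2026.

E. Sawyer. Families of plane curves having translates in a set of measure zero. *Mathematika*, 1987.

A. Shafiei and J. Marecek. Time-varying multi-objective optimization: Tradeoff regret bounds. arXiv:2211.09774, 2022.

E. Turgay, D. Oner, and C. Tekin. Multi-objective contextual bandit problem with similarity information. *AISTATS*, 2018.

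L. Zhang, S. Lu, and Z.-H. Zhou. Adaptive online learning in dynamic environments. *NeurIPS*, 2018.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A PROOF OF LEMMA 4

For an odd prime $\nu$, the field $\mathbb Q(\cos(2\pi/\nu))\subset\mathbb R$ is totally real of degree $D=(\nu-1)/2$. Let $\mathcal O$ be its ring of integers. For $u\in\mathcal O$, let $H(u)$ be the largest absolute value of a conjugate of $u$. We use three standard facts.

- For $R\ge1$, the number of $u\in\mathcal O$ with $H(u)\le R$ is $\Theta(R^D)$, because $\mathcal O$ embeds as a lattice in $\mathbb R^D$.
- The trace $\operatorname{Tr}u$, which is the sum of the conjugates, is an integer.
- For $u\ne0$, the product of the conjugates is a nonzero integer. Hence $|u|\ge H(u)^{1-D}$, and $\operatorname{Tr}u^2\ge D$ by the AM–GM inequality.

**Step 1: digits.** For $1\le j\le b+1$, put $M_j=M^{2^{j-1}}$ and $N_j=Q/M_j$. Then $N_{b+1}=1$, $N_b=\sqrt Q$ and $N_j=M_jN_{j+1}$.

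Given digits $u_1,\dots,u_b\in\mathcal O$ with $H(u_j)\le M_j/4$, define
$$a_{b+1}=0,\qquad a_j=N_{j+1}u_j+a_{j+1},\qquad a=a_1.$$
Downward induction gives $H(a_j)<N_j/2$.

There are at least $c(M_1\cdots M_b)^D=cQ^{(1-2^{-b})D}$ digit strings. The $2b$ integers $\operatorname{Tr}u_j^2$ and $\operatorname{Tr}(u_ja_{j+1})$ have absolute value at most $DQ$. Keep a largest class of strings on which all of them are constant. It has at least $cQ^{(1-2^{-b})D-2b}$ members.

**Step 2: a sign condition.** Suppose two strings $u,u'$ in the class agree before position $j$. Then $a'-a=a_j'-a_j$, so
$$H(a'-a)\le N_j,\qquad H\big(u_j(a'-a)\big)\le Q.$$
Put $\Delta=u_j'-u_j$. The equalities $\operatorname{Tr}u_j'^2=\operatorname{Tr}u_j^2$ and $\operatorname{Tr}(u_j'a'_{j+1})=\operatorname{Tr}(u_ja_{j+1})$ give
$$\operatorname{Tr}\big(u_j(a'-a)\big)=-\tfrac12N_{j+1}\operatorname{Tr}\Delta^2-\operatorname{Tr}(\Delta a'_{j+1}).\tag{4}$$
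If $\Delta=0$, this is zero. Otherwise, Cauchy–Schwarz and $\operatorname{Tr}\Delta^2\ge D$ give
$$|\operatorname{Tr}(\Delta a'_{j+1})|\le H(a'_{j+1})\sqrt{D\operatorname{Tr}\Delta^2}<\tfrac12N_{j+1}\operatorname{Tr}\Delta^2,$$
so (4) is negative.

In particular, different strings in the class give different numbers $a$. Let $A_0$ be the set of these numbers, and write $u_j(a)$ for the digits of $a\in A_0$.

**Step 3: the tests.** By pigeonholing, choose a set $B_0\subset\{r\in\mathcal O:H(r)\le Q\}$ of size at least $cQ^{D-1}$ on which the trace is constant. Since $2bm+k\le3n^2$, the product $A_0^m\times B_0^k$ has the required size. For a point $(a,r)$ of the product and $j\le k$, define
$$\psi_j(a',r')=r'^j-r^j+\sum_{i=1}^m u_j(a^i)(a'^i-a^i).$$
Let $(a',r')$ be another point of the product. If $a'=a$, then some $\psi_j=r'^j-r^j$ is nonzero and has $H(\psi_j)\le2Q$. Otherwise, let $j$ be the first position at which the digits of $a'^i$ and $a^i$ differ for some $i$.

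- If $j\le k$, Step 2 gives $\operatorname{Tr}\psi_j<0$ and $H(\psi_j)\le(m+2)Q$.
- If $j=b=k+1$, some difference $a'^i-a^i$ is nonzero and has $H(a'^i-a^i)\le\sqrt Q$.

Consequently, either $\|\psi(a',r')\|\ge((m+2)Q)^{1-D}$, or $b=k+1$ and $\|a'-a\|^2\ge Q^{1-D}$.

Finally, obtain $A$ and $B$ by dividing $A_0$ and $B_0$ by $10nQ$. Let $\ell_z$ be given by the formula for $\psi$ in the rescaled variables, with the same digit coefficients, divided by $nQ$. It is 1-Lipschitz and has property 2. Both lower bounds above become at least $cQ^{-D-1}$, which is property 1. $\square$

## B PROOF OF LEMMA 5

In this section, $|w|$ is the maximum norm on $\mathbb R^m$ and $K=4^{2m+1}$. Let $N\ge2K$ be an integer, to be chosen in terms of $m$ and $\xi$.

**Step 1: a sequence of affine functions.** List the functions $1\pm w^i$ as $f_1,\dots,f_{2m}$. Start from $\chi_1=1$. Add $f_1/N$ repeatedly, $4N$ times, then add $f_2/N$ a total of $4^2N$ times, and so on up to $f_{2m}$. Call the resulting sequence $\chi_1,\dots,\chi_J$. It has three properties.

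1. The absolute values of the coefficients of each $\chi_j$ sum to at most $K$.
2. If $|w|\le1$, then $1=\chi_1(w)\le\dots\le\chi_J(w)\le K$.
3. If $|w|\ge2$, then $|\chi_j(w)|\le2|w|/N$ for some $j$.

Only the third needs proof. All $f_l(w)$ are at most $\frac32|w|$, and some $f_i(w)$ is at most $-\frac12|w|$. After the $i$-th batch, the value is at most
$$1+\tfrac12(4^i-4)|w|-\tfrac124^i|w|<0.$$
The sequence starts at $1$ and changes by at most $2|w|/N$ per step, so property 3 follows.

**Step 2: the blind.** Let $\omega=KN^{-J}\le1/2$, and let
$$\mathcal B=\Big\{\sum_{j=1}^Jd_jN^{-j}\chi_j:\ d_j\in\{0,\dots,N-1\}\Big\}.$$
Every $f\in\mathcal B$ satisfies $|f(w)|\le K\max\{1,|w|\}$.

*Covering.* If $|w|\le1$ and $0\le\zeta<1$, then $0\le\zeta-f(w)<\omega$ for some $f\in\mathcal B$. Indeed, choose the digits greedily. After $j$ digits, the remainder is less than $N^{-j}\chi_j(w)\le N^{-j}\chi_{j+1}(w)$, so the next digit is at most $N-1$.

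*Thinness.* If $2\le|w|\le R$, the $2\omega$-neighborhood of $\{f(w):f\in\mathcal B\}$ has length at most $6KR/N$. To see this, take $j$ from property 3 and fix the first $j-1$ digits. The $j$-th term is at most $2RN^{-j}$ in absolute value. The later terms total at most $KRN^{-j}$, and $2\omega\le KRN^{-j}$. The neighborhood is thus covered by $N^{j-1}$ intervals of length $6KRN^{-j}$.

**Step 3: random deletion.** Put $Z=4m+2K+3$. Fix $R\ge2$ such that $\tau^2>5Z+2+K\tau$ for all $\tau\ge R$. Both numbers depend only on $m$.

Consider each power of two $\sigma$ with $\rho/(4Z)<\sigma^2\le1/Z$, and each center $o\in\sigma\mathbb Z^m$. For the pair $(\sigma,o)$, use the affine coordinates
$$w=\frac{a-o}\sigma,\qquad\zeta=\frac{s-2o^Ta+\|o\|^2}{\sigma^2}.$$
They satisfy $\zeta-\|w\|^2=(s-\|a\|^2)/\sigma^2$.

Independently for each pair, draw $\theta$ uniformly from $[0,1]$. Delete $a\in U$ if
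$$\big|\,\|w\|^2-\theta-i-f(w)\big|\le2\omega$$
for some $f\in\mathcal B$ and some integer $i\in[Z-1,5Z-1]$.

By the choice of $Z$ and $R$, this cannot happen if $|w|<2$ or $|w|>R$. In the remaining range, thinness bounds its probability by $30ZKR/N$. For a given $a$, at most $C_m\log(1/\rho)$ pairs have $|w|\le R$. Hence $a$ survives with probability at least
$$(1-30ZKR/N)^{C_m\log(1/\rho)}\ge\rho^\xi$$
once $N$ is large. Fix an outcome in which the set $U^*$ of survivors has at least $\rho^\xi|U|$ points.

**Step 4: the affine function.** Let $\Delta=s_0-\|a_0\|^2$. If $\Delta\le-\rho$, use $\frac13\big(s-s_0-2a_0^T(a-a_0)\big)$. It is 1-Lipschitz, and on the paraboloid it equals $\frac13(\|a-a_0\|^2-\Delta)\ge\rho/3$.

If $\rho\le\Delta\le1$, choose $\sigma$ with $Z\le\Delta/\sigma^2<4Z$. Choose $o$ so that the coordinates $(w_0,\zeta_0)$ of $(a_0,s_0)$ satisfy $|w_0|\le1$. Then $Z\le\zeta_0<5Z$. By covering, with $i=\lfloor\zeta_0-\theta\rfloor$, some $f\in\mathcal B$ satisfies
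$$0\le\zeta_0-\theta-i-f(w_0)<\omega.$$
The affine function $\zeta-f(w)-\zeta_0+f(w_0)$ vanishes at $(a_0,s_0)$. By the deletion rule, its absolute value is at least $\omega$ at $(a,\|a\|^2)$ for every $a\in U^*$.

Since $\|o\|\le1+\sqrt m$ and $\sigma^2>\rho/(4Z)$, its Lipschitz constant in $(a,s)$ is at most $C_m/\rho$. Dividing by $C_m/\rho$ completes the proof. $\square$
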